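\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{The cost of having no common clock in gossip localization over noisy links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gossip algorithm of Ravazzi, Frasca, Tempo and Ishii solves relative localization by letting each sensor average its own states, with no common clock. We keep the gossip dynamics and its constant gain, and add Gaussian noise of any positive variance to the transmitted values. On a fixed connected graph with at least three nodes, averaging against a common clock recovers the solution, up to translation, with mean-square error $O(1/k)$ after $k$ steps. The clock-free average does not recover it. Our main result limits every local repair: no measurable function of a sensor's own states and partners has worst-case error $O(k^{-\beta})$ with $\beta>(\sqrt{13}-3)/2\approx0.303$. On graphs with no dominating edge, the same holds for functions of everything the sensor observes. For linear functions of the states, the optimal error is of order $1/\log k$.
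\end{abstract}

\section{Introduction}

In relative localization, the nodes of a graph estimate their positions from measured differences along the edges~\cite{BH}. The algorithm of~\cite{RFIT,RFTI} has two layers. In the first, random pairs of neighbors exchange their states and correct them with a constant gain. In the second, each node smooths its own oscillating states. It is shown in~\cite{RFTI} that the second layer needs no common clock: a node may simply average over its own updates.

We ask whether this conclusion extends to noisy communication. Differences between states then remain ergodic, but the network mean performs a random walk. This looks harmless, since positions are only defined up to translation. However, the walk must enter all the smoothed estimates with the same offset, and each node sees it at its own unknown random times. We prove that, under mild assumptions, no local smoothing rule cancels this offset nearly as well as a common clock does.

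\subsection{State of the art}
For exact links, the convergence of clock-free averages in~\cite{RFTI} was extended to general stable affine dynamics in~\cite{RFTI2}. The first layer is a randomized Kaczmarz iteration. Time-averages of such iterations have mean-square error $O(1/k)$, and the matching lower bound in~\cite{EGW} counts the measurements that a centralized method reads. Other dynamics converge exponentially fast over exact links~\cite{FZ}.

The random walk caused by link noise is well known in synchronous consensus~\cite{XBK} and in gossip~\cite{MMP}. The usual remedy changes the first layer by letting the gain vanish; see~\cite{KM}, and~\cite{GKSS} for recent work that includes localization. We know of no earlier lower bound that separates smoothing with and without a common clock.

\subsection{Contribution}
We prove a polynomial separation that holds for arbitrary measurable smoothing rules, for every constant gain and every positive variance of Gaussian link noise. It requires that the rule use only the node's states and partners, or else that the graph have no dominating edge. For linear rules we find the optimal order, $1/\log k$. These results concern the second layer. They do not restrict protocols that send additional messages or vary the gain.

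The main proof first shows that an offset on which the nodes agree must be insensitive to deleting samples of the random walk. This step uses tensorization in the spirit of Witsenhausen~\cite{W}. We then grow the walk by local insertions in two ways, one keeping its minimum nearly fixed and one its maximum. The offset would have to follow both.

The insertions come from the growth of random binary trees at their leaves, studied by Puha~\cite{P} and by Luczak and Winkler~\cite{LW}, in the explicit form of~\cite{CS}. The exponent $(5-\sqrt{13})/2$ for uniform trees is known~\cite[Theorem~1.2]{CCS}. We extend the construction to the non-uniform trees that encode a walk with two free ends.

\subsection{Organization of the paper}
Section~\ref{sec:problem} defines the model, and Section~\ref{sec:results} states the results. Linear rules are analyzed in Section~\ref{sec:linear} and general rules in Section~\ref{sec:general}. The last section lists what remains open.

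\section{Relative localization over noisy links}\label{sec:problem}

Let $\G=(\V,\E)$ be a connected simple graph with $N\ge3$ nodes, $m$ arbitrarily oriented edges and degrees $d_u$. For $e=(u,v)$ put $a_e=\delta_u-\delta_v$, where $\delta_u$ is a canonical basis vector. Let $A$ have rows $a_e^\top$, and set $L=A^\top A$ and $\Omega=I-\1\1^\top/N$. For measurements $b\in\R^\E$, the least-squares solution is $x^\star=L^\dag A^\top b$.

Fix $\gamma\in(0,1)$ and $x(0)=0$. The edges $\theta(0),\theta(1),\dots$ are independent and uniform. If $\theta(k)=(u,v)$, then
\begin{equation}\label{eq:dyn}
\begin{split}
x_u(k+1)&=(1-\gamma)x_u(k)+\gamma\big(x_v(k)+\nu_u(k)\big)+\gamma b_{(u,v)},\\
x_v(k+1)&=(1-\gamma)x_v(k)+\gamma\big(x_u(k)+\nu_v(k)\big)-\gamma b_{(u,v)},
\end{split}
\end{equation}
and the other states are unchanged. The link noises $\nu_u(k)$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the edges. The case $\sigma=0$ is that of~\cite{RFTI}. We assume $\sigma>0$ throughout.

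We measure an estimate $\widehat x(k)$, up to translation, by its worst-case error
$$
R(k)=\sup_{b\in\R^\E}\frac{\Exp\|\Omega(\widehat x(k)-x^\star)\|^2}{1+\|b\|^2}.
$$
We only consider estimates for which $R(k)$ is finite for every $k$.

\section{Local rules and main results}\label{sec:results}

A \emph{local rule} computes $\widehat x_u(k)$ as a measurable function of the measurements on the edges at $u$, and of the ordered list of partners and received values at the updates of $u$ so far. The function may depend on $u,\G,\gamma,\sigma$. It is given neither $k$ nor the global times of these updates.

A local rule is \emph{state-based} if it uses only the list of partners and the successive states $x_u^{(1)},x_u^{(2)},\dots$ of $u$. It is \emph{linear} if it is a linear combination of these states, with coefficients that may depend on the list of partners.

Let $\kappa_u(k)$ count the updates of $u$ before time $k$. Each increasing function $\phi$ with $\phi(0)=0$ defines a linear rule
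\begin{equation}\label{eq:avg}
\widehat x_u(k)=\frac1{\phi(\kappa_u(k))}\sum_{i=1}^{\kappa_u(k)}\big(\phi(i)-\phi(i-1)\big)x_u^{(i)},
\end{equation}
with output $0$ before the first update. The average $\widetilde x$ of~\cite{RFTI} corresponds to $\phi(i)=i$. Our first result compares it with the average that uses a clock.

\begin{proposition}[Averages with and without a clock]\label{prop:avg}
The average $\frac1k\sum_{j=1}^kx(j)$ has $R(k)=O(1/k)$. In contrast, for every $b$ and $u\ne v$, the error $\widetilde x_u(k)-\widetilde x_v(k)-(x_u^\star-x_v^\star)$ converges in distribution to
$$
c_{uv}\,\gamma\sigma\Big(\int_0^1B^\circ(t)^2\,dt\Big)^{1/2}Y.
$$
Here $c_{uv}>0$ depends only on the graph, $B^\circ$ is a Brownian bridge, and $Y$ is an independent standard normal variable.
\end{proposition}

The main result shows that the rate $1/k$ cannot be restored. An edge is \emph{dominating} if every node is equal or adjacent to one of its endpoints. Graphs of diameter at least four have no such edge.

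\begin{teo}[Lower bound for general rules]\label{thm:general}
Consider a local rule. Assume that it is state-based, or that $\G$ has no dominating edge. Then
$$
\limsup_{k\to\infty}k^{\beta}R(k)=\infty\qquad\text{for every }\beta>\frac{\sqrt{13}-3}2 .
$$
\end{teo}

Some assumption of this kind is needed. On the complete graph, $x_u^\star=(A^\top b)_u/N$ can be computed from the measurements at $u$ alone.

For linear rules the loss is larger, and we can determine its order.

\begin{teo}[Optimal rate of linear rules]\label{thm:linear}
There are $c,C>0$, depending only on $\G,\gamma,\sigma$, such that the following hold for all $k\ge3$. Every linear rule has $R(k)\ge c/\log k$. The rule~\eqref{eq:avg} with $\phi(i)=\log(1+i/d_u)$ at node $u$ has $R(k)\le C/\log k$.
\end{teo}

\section{Analysis of linear rules}\label{sec:linear}

Positive constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The terms $\gamma\nu_u(k)$ are called \emph{innovations}. Their variance is $s^2=\gamma^2\sigma^2$.

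The linear part of a step on $e$ is the doubly stochastic matrix $Q_e=I-\gamma a_ea_e^\top$, and
\begin{equation}\label{eq:Q}
Q_e^2=I-2\gamma(1-\gamma)a_ea_e^\top .
\end{equation}
Since $\G$ is connected, there is $\lambda<1$ such that the product $\Pi$ along $n$ random edges satisfies
\begin{equation}\label{eq:mix}
\Exp\|\Pi\Omega\|^4\le\Exp\|\Pi\Omega\|^2\le N\lambda^n .
\end{equation}

Write $x(k)=x^\star+\mu(k)\1+z(k)$ with $\1^\top z(k)=0$. The mean $\mu$ is a Gaussian random walk, independent of the edges, with step variance $\rho^2=2s^2/N^2$. Unrolling~\eqref{eq:dyn} and using~\eqref{eq:mix} gives $\|z(k)\|_4\le C(1+\|b\|)$.

Fix $u$ and put $\eta_j=1_{\{u\in\theta(j)\}}z_u(j+1)$. Because $A^\top(b-Ax^\star)=0$, the conditional mean of $z(j+1)$ given the past is $(I-\gamma L/m)z(j)$, and that of $\eta_j$ is linear in $z(j)$. Hence, after increasing $\lambda<1$,
\begin{equation}\label{eq:cov}
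|\Exp\, z(i)^\top z(j)|+|\Exp\,\eta_i\eta_j|\le C(1+\|b\|^2)\lambda^{|i-j|}.
\end{equation}
With $\psi_j=\phi(\kappa_u(j)+1)-\phi(\kappa_u(j))$ and $\kappa_u(k)\ge1$, the error $\widehat x_u(k)-x_u^\star$ of~\eqref{eq:avg} equals
\begin{equation}\label{eq:split}
\sum_{j<k}\big(\mu(j+1)-\mu(j)\big)\Big(1-\frac{\phi(\kappa_u(j))}{\phi(\kappa_u(k))}\Big)
+\frac{\sum_{j<k}\psi_j\eta_j}{\phi(\kappa_u(k))}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
The first claim follows from~\eqref{eq:cov}. For $\phi(i)=i$, the second term of~\eqref{eq:split} tends to zero in probability, again by~\eqref{eq:cov}. Given the edges, the difference of the first terms at $u$ and $v$ is centered Gaussian with variance
$$
\rho^2\sum_{j<k}\Big(\frac{\kappa_u(j)}{\kappa_u(k)}-\frac{\kappa_v(j)}{\kappa_v(k)}\Big)^2 .
$$
By Donsker's theorem, the sum converges in distribution to $\int_0^1(B^\circ)^2$ times the variance of $\frac m{d_u}1_{\{u\in\theta(0)\}}-\frac m{d_v}1_{\{v\in\theta(0)\}}$. This variance is positive, since some edge contains exactly one of $u,v$.
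\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Upper bound.} We may restrict to the event that $\kappa_u(k)\ge kd_u/(2m)$ for all $u$. Indeed, its complement has exponentially small probability, and the estimate has polynomially bounded fourth moment. Binomial concentration gives
\begin{align*}
\big\|\phi(\kappa_u(j))-\log(1+j/m)\big\|_2&\le C(j+1)^{-1/2},\\
\big\|\psi_j-m/(d_u(j+1))\big\|_4&\le C(j+1)^{-3/2}.
\end{align*}
The second bound and~\eqref{eq:cov} yield $\|\sum_{j<k}\psi_j\eta_j\|_2\le C(1+\|b\|)$. So the second term of~\eqref{eq:split} has mean square at most $C(1+\|b\|^2)/\log^2k$.

In the first term, replace the ratio by $\log(1+j/m)/\log(1+k/m)$. By the first bound, the change has mean square at most $C\sum_{j<k}(j+1)^{-1}/\log^2k\le C/\log k$. The resulting term is the same at all nodes, so $\Omega$ removes it.

\emph{Lower bound.} Take $b=A\bar x$ with $\bar x\sim\mathcal N(0,s^2I)$, and put $\xi=x-\bar x$. Then $\xi$ follows~\eqref{eq:dyn} with zero measurements, and we count its initial values as innovations. Since $x_u(0)=0$, we can give the initial state a weight that makes the weights of $u$ sum to one. Then $F_u=\widehat x_u(k)-\bar x_u$ is the same weighted sum of the values of $\xi_u$. Given the edges, $F_u-F_v$ is linear in the innovations. The expected sum of its squared coefficients is therefore at most $CR(k)$.

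For $0\le j\le k$, consider the $N$ innovations that created the values held at time $j$. Let $\Lambda(j)$ be the sum of the absolute values of their coefficients in all the differences $F_u-F_v$. Let $\ell(j)$ be the largest number of times in $\{0,\dots,k\}$ at which one of these values is held. Then
\begin{equation}\label{eq:Lambda}
\Exp\Lambda(j)^2\le CR(k),\qquad
\sum_{j=0}^k\Exp\frac{\Lambda(j)^2}{\ell(j)}\le CR(k),\qquad
\Exp\,\ell(j)^2\le C.
\end{equation}

Let $W_u(j)$ be the total weight that $u$ gives to its value at time $j$ and to its later values. Adding one to the $N$ innovations above adds one to exactly these values. Hence $|W_u(j)-W_v(j)|\le\Lambda(j)$. Moreover $W_u(0)=1$ and $|W_u(k)|\le\Lambda(k)$. Comparison with a node outside $\theta(j)$ gives
\begin{equation}\label{eq:Wstep}
|W_u(j+1)-W_u(j)|\le\Lambda(j)+\Lambda(j+1).
\end{equation}

Generate the edge sequence by sorting $k$ independent edges according to independent uniform stamps in $[0,1]$. The number $j_t$ of stamps below $t$ is binomial and independent of the sorted sequence. Fix $u$ and put $\overline W(t)=\Exp W_u(j_t)$. Then
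$$
\overline W'(t)=\frac{\Exp[W_u(j_t)(j_t-kt)]}{t(1-t)}=\sum_{e\in\E}\frac{\Exp[W_u(j_t)S_e]}{t(1-t)},
$$
where $S_e$ sums $1_{\{\text{stamp}\le t\}}-t$ over the steps on $e$.

If $w\notin e$, then $W_w(j_t)$ does not depend on the stamps of these steps, so $\Exp[W_w(j_t)S_e]=0$. Thus $|\Exp[W_u(j_t)S_e]|\le\Exp[\Lambda(j_t)|S_e|]$. For $1/k\le t\le1-1/k$ we also have
$$
\Exp[\ell(j_t)S_e^2]\le C\|S_e\|_4^2\le Ckt(1-t).
$$
The Cauchy--Schwarz inequality now gives
$$
|\overline W'(t)|\le C\Big(\frac k{t(1-t)}\,\Exp\frac{\Lambda(j_t)^2}{\ell(j_t)}\Big)^{1/2}.
$$
Since $\int_0^1\P[j_t=j]\,dt=1/(k+1)$, integration and~\eqref{eq:Lambda} yield
$$
|\overline W(1/k)-\overline W(1-1/k)|\le C\sqrt{R(k)\log k}.
$$
By~\eqref{eq:Lambda} and~\eqref{eq:Wstep}, the two values on the left are within $C\sqrt{R(k)}$ of $1$ and $0$, respectively. Therefore $1\le C\sqrt{R(k)\log k}$.
\end{proof}

\section{Analysis of general rules}\label{sec:general}

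Fix a rule as in Theorem~\ref{thm:general}. Suppose, for a contradiction, that
\begin{equation}\label{eq:hyp}
R(k)\le C(1+k)^{-\beta}\quad\text{for all }k\ge0,\qquad \frac{\sqrt{13}-3}2<\beta<1 .
\end{equation}
Constants may now also depend on the rule and on the exponents.

\subsection{The common offset}

Let $\xi$ be the solution of~\eqref{eq:dyn} with $b=0$ and $\xi(0)=0$. The \emph{record} of $w$ on a time interval is the list of its partners and of its new values $\xi_w$ there.

For $p\le q$, the process $\xi(p+j)-\xi(p)$, $0\le j\le q-p$, is a run of~\eqref{eq:dyn} with $b=-A\xi(p)$ and $x^\star=-\Omega\xi(p)$. Let $F_w[p,q]$ be the output of $w$ on this run, plus $\xi_w(p)$. The \emph{common offset} $F[p,q]$ is the mean of $F_w[p,q]$ over $w$. Adding a constant to all values of $\xi$ adds the same constant to $F$.

\begin{lemma}\label{lem:trim}
For all $w$ and all $p,p'\ge0$ with $p+p'\le q$,
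\begin{align*}
\|F_w[p,q]-F[p,q]\|_2&\le C(1+q-p)^{-\beta/2},\\
\|F[p,q-p']-F[0,q]\|_2&\le C(1+p+p')^2(1+q)^{-\beta/2}.
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:hyp} and $\Exp\|A\xi(p)\|^2\le C$.

Removing the last step does not change $F_w$ if $w$ is not on its edge. The same is true of the first step for a state-based rule. For a general rule, it is true of the first step if $w$ is neither on that edge nor adjacent to it. Such a node exists in every case. Hence removing one step changes $F$ by at most the sum of all $|F_w-F|$ before and after the removal. Summing over the removed steps gives the second bound.
\end{proof}

\subsection{A variance inequality on short windows}

Let $K$ be a large integer, $g=\lceil\log^2K\rceil$ and $M=g^4$. A quantity is \emph{negligible}, written $\eps_K$, if it is $O(K^{-r})$ for every $r$, uniformly in the other variables. A word of edges is \emph{regular} if the product along any $g$ consecutive letters satisfies $\|\Pi\Omega\|\le1/2$. Any $g$ consecutive letters then touch every node. By~\eqref{eq:mix}, a random word of length polynomial in $K$ is irregular with negligible probability.

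A \emph{window} is a run of $\xi$ from a state $y$, with a random number $n$ of steps. The law of $n$ is supported on $\mathcal I=\{n:|n-4M|\le g^3\}$ and is proportional to the Gamma$(4M)$ density at $n+t$, for a parameter $|t|<1$. The \emph{content} of the window is its list of edges and new values. Its \emph{boundary} consists of its first $g^2$ edges, its last $g^2$ edges and its final state $y'$.

\begin{lemma}\label{lem:window}
Let $\|y\|\le K$. Outside a set of boundaries of negligible probability, the following holds conditionally on the boundary. If $f$ is a complex function of the content with $|f|\le2$, and $f_w$ is a function of the record of $w$ for each $w$, then
$$
\Var f\le g^C\,\Exp D+\eps_K,\qquad\text{where } D=\sum_w|f-f_w|^2 .
$$
\end{lemma}
\begin{proof}
Given the word $\theta$ of edges, the vector $X$ of the $2n$ new values is Gaussian. It satisfies $(I-P)X=\text{constant}+\text{innovations}$, where $P\ge0$ has row and column sums at most one and $P^n=0$. So its precision matrix has spectrum in $[(ns)^{-2},4s^{-2}]$. This remains true after conditioning on some coordinates.

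\emph{Step 1: the boundary.} By Markov's inequality, we may assume that the two boundary words are regular and that, given them, $\theta$ is irregular with negligible probability. The product along either boundary word is within $2^{-g}$ of $\1\1^\top/N$.

Let $\bar y=\1^\top y/N$. Up to negligible errors, $y'$ given $\theta$ has mean $\bar y\1$ and covariance $\Sigma'+\rho^2(n-g^2)\1\1^\top$. Here $\Sigma'\succeq s^2I/4$ is the contribution of the last $g^2$ steps. Let $\Sigma$ be this expression for $n=4M$. For every $\theta$, the covariance lies between $(1-C/g)\Sigma$ and $(1+C/g)\Sigma$.

Discard the $y'$ with $(y'-\bar y\1)^\top\Sigma^{-1}(y'-\bar y\1)>g$, which have negligible probability. At every remaining $y'$, the densities for different $\theta$ agree up to a constant factor. So the conditional law of $\theta$ is within a constant factor of its law $\pi$ given only the boundary words. Write $\Exp_\theta$ for expectation given $\theta$ and $y'$, and put $\varphi(\theta)=\Exp_\theta f$.

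\emph{Step 2: the values.} Consider a Gaussian vector split into blocks $X_u$, whose precision matrix has condition number $\chi$. Then
$$
\Var f\le\chi\sum_u\Exp\Var\big(f\mid (X_v)_{v\ne u}\big);
$$
compare~\cite{A}. For linear $f$, this follows from the extreme eigenvalues of the precision matrix. On the $r$-th Wiener chaos, each conditional expectation acts as $P_u^{\otimes r}$ for an orthogonal projection $P_u$. The general case then follows from $I-P_u^{\otimes r}\succeq(I-P_u)\otimes I$.

Take $X_u$ to be the values of node $u$ other than $y'_u$. Since $f_w$ does not depend on $X_u$ for $w\ne u$, we get
\begin{equation}\label{eq:values}
\Exp_\theta|f-\varphi(\theta)|^2\le g^C\,\Exp_\theta D .
\end{equation}

\emph{Step 3: one more edge.} Let $\theta$ be regular. Let $\theta'$ arise by inserting an edge $e=(u,v)$ somewhere between the boundary words, with both lengths in $\mathcal I$. Under $\theta$, let $\zeta$ list $\xi_u-\xi_v$ at the insertion point and the innovations of the next steps that involve $u$ and $v$. It has at most five components.

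By regularity, before conditioning on $y'$ each component has negligible mean and variance at most $Cg$. Its covariance with $y'$ is $O(g)\1$ plus a negligible vector, because at least $g^2-g$ steps follow. Since $\1^\top\Sigma^{-1}\1\le C/M$, its mean given $y'$ is $O(g^{3/2}M^{-1/2})=o(1)$. Consequently $\|\zeta\|\le1$ has conditional probability at least $cg^{-5/2}$.

Take values $X$ for $\theta$ with $\|\zeta\|\le1$. Keep all of them, and give the inserted step any two values within distance one of those that $u,v$ held just before it. The joint density gains two Gaussian factors and at most four others change. All these factors have bounded arguments. Integrating out the inserted values, the density of $X$ under $\theta'$ is at least $c$ times its density under $\theta$. By Step~1, this is also true given $y'$.

A node $w\notin e$ has the same record in the two runs. So the two conditional laws of its record have a common part of mass at least $cg^{-5/2}$. Compare both $\varphi(\theta)$ and $\varphi(\theta')$ with $f_w$ on this part. By~\eqref{eq:values},
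\begin{equation}\label{eq:insert}
|\varphi(\theta)-\varphi(\theta')|^2\le g^C(\Exp_\theta D+\Exp_{\theta'}D).
\end{equation}

\emph{Step 4: all words.} Under $\pi$, the middle letters are i.i.d.\ given the length. The law of the length is unimodal, and its consecutive probabilities are comparable. It follows that
$$
\Var_\pi\varphi\le g^C\sum_{\theta\to\theta'}\pi(\theta)|\varphi(\theta)-\varphi(\theta')|^2,
$$
where the sum is over insertions with both lengths in $\mathcal I$. Indeed, at fixed length use the Efron--Stein inequality, writing a substitution as an insertion and a deletion in an order that stays in $\mathcal I$. Compare the means at consecutive lengths by appending a uniform letter to the middle word, and sum along the path to the mode.

Irregular words contribute $\eps_K$ to the sum. Each word has $O(M)$ neighbors, all of comparable probability. Thus~\eqref{eq:values} and~\eqref{eq:insert} prove the lemma.
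\end{proof}

\subsection{Reduction to a thinned random walk}

Interpolate the mean $\mu$ of $\xi$ by a Brownian motion $B$ of variance $\rho^2$ per unit time. It is independent of the edges and of the noise differences $\nu_u(k)-\nu_v(k)$.

Independently, take an exponential time $T$ of mean $K$ and Poisson points of rate $2(1-1/K)$ in $[0,T]$. Let $Z$ be the list of values of $B$ at these points. Keep each point with probability $1/2$, and call the resulting list $Z'$. Neither list contains any times.

Let $T_0<\dots<T_J$ be the times of the kept points numbered $1,M+1,2M+1,\dots$, with $J=-1$ if none is kept. Put $t_j=\lfloor T_j\rfloor$ and $H_j=B(T_j)$. Given $J$, the gaps $T_j-T_{j-1}$ are i.i.d.\ Gamma$(M)$ and independent of $T_0$ and $T-T_J$. Finally, let
$$
\omega=K^{-1/2},\qquad \Psi=e^{\ii\omega F[0,\lfloor T\rfloor]},\qquad \Psi_w=e^{\ii\omega F_w[0,\lfloor T\rfloor]}.
$$

\begin{lemma}\label{lem:reduce}
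There is a measurable function $\Phi$ on finite real sequences, with $|\Phi|\le1$ and $\Phi(z+h\1)=e^{\ii\omega h}\Phi(z)$ for all real $h$, such that
$$
\Exp\big[|\Psi-\Phi(Z')|^2\,;\,J\ge4\big]\le g^CK^{-1-\beta}.
$$
\end{lemma}
\begin{proof}
All norms are taken on $\{J\ge4\}$. Put
$$
\Delta=(J,H_1-H_0,\dots,H_J-H_{J-1}),\qquad X=\Psi e^{-\ii\omega H_0}.
$$
Define $\Phi(Z')=e^{\ii\omega H_0}\Exp[X\mid\Delta]$ if $J\ge4$, and $\Phi=0$ otherwise. We must bound $\|X-\Exp[X\mid\Delta]\|_2^2$. Outside an event of negligible probability, $J\le K^2$ and all states up to time $T$ have norm at most $K$. In particular, negligible errors may be summed over $j$.

\emph{Step 1: tensorization.} Fix a residue $a$ modulo $4$. Consider the consecutive windows $[t_{j-2},t_{j+2}]$ with $2\le j\le J-2$ and $j\equiv a$. Let $\mathcal K_a$ consist of $J$, the run before the first window, the run from the last window to $\lfloor T\rfloor$, and the following data for each window:
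\begin{itemize}
\item its initial state and its boundary;
\item the fractional parts $\{T_{j-2}\}$ and $\{T_{j+2}\}$;
\item whether its length is in $\mathcal I$.
\end{itemize}
Runs are recorded as lists, without global times. By the Markov property, the contents of the windows are independent given $\mathcal K_a$. Except with negligible probability, Lemma~\ref{lem:window} applies to each, with $t=\{T_{j+2}\}-\{T_{j-2}\}$.

Reveal the contents one at a time, and let $\partial_i$ denote the resulting martingale differences. Given $\mathcal K_a$ and the earlier contents, $\partial_i\Psi_w$ depends only on the record of $w$ in window $i$. Apply Lemma~\ref{lem:window} with $f=\partial_i\Psi$ and $f_w=\partial_i\Psi_w$, and sum over $i$. By orthogonality, Lemma~\ref{lem:trim} and $\Exp(1+\lfloor T\rfloor)^{-\beta}\le CK^{-\beta}$,
\begin{equation}\label{eq:tensor}
\|\Psi-\Exp[\Psi\mid\mathcal K_a]\|_2^2\le g^C\sum_w\|\Psi-\Psi_w\|_2^2+\eps_K\le g^CK^{-1-\beta}.
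\end{equation}

\emph{Step 2: loss of memory.} Let $\F_j$ be generated by $\Delta$, the times $T_0,\dots,T_j$, the path of $B$ up to $T_j$ and the run up to $t_j$. Let $\mathcal U_j$ consist of $\{T_j\}$, the later gaps (including $T-T_J$), the last $g^2$ edges before $t_j$, and the run from $t_j$ on with $H_j$ subtracted from all values.

We claim that, for $j+2\le J$, the law of $\mathcal U_{j+2}$ given $\F_j$ is at negligible expected total variation distance from a law that depends only on $\Delta$.

Put $p=t_{j+1}+1$. Except with negligible probability, $t_{j+2}-p\ge M/2$. Replace $\xi(p)$ by $B(p)\1$ and keep the later edges and noises. This changes $\xi(t_{j+2})$ by $-\Pi\Omega\xi(p)$, where $\Pi$ is the product along the intervening steps. This vector is orthogonal to $\1$, and its expected norm is negligible by~\eqref{eq:mix}.

Condition on the sampling times, on $B$, on the edges, and on the noise differences of all other steps. Then $\xi(t_{j+2})$ is Gaussian. By telescoping~\eqref{eq:Q}, its covariance is
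$$
\frac{s^2}{4\gamma(1-\gamma)}\big(I-\Pi\Pi^\top\big),
$$
which is at least $c\,\Omega$ except with negligible probability. So the replacement has a negligible effect in total variation.

After the replacement, $\mathcal U_{j+2}$ is a function of $\{T_{j+1}\}$ and of variables that, given $\Delta$, are independent of $\F_j$ and $T_{j+1}$. It remains to show that a Gamma$(M)$ gap $S$ is nearly uniform modulo one given its increment $B(S)$. For integers $r\ne0$,
$$
\big|\Exp e^{2\pi\ii rS+\ii hB(S)}\big|
=\big|1-2\pi\ii r+\rho^2h^2/2\big|^{-M}
\le\frac{(2\pi|r|)^{1-M}}{1+\rho^2h^2/2}.
$$
By Fourier inversion, the joint density of $(\{S\},B(S))$ is uniformly within $C2^{-M}$ of the density of $B(S)$. Since $\P[|B(S)|>M]$ is negligible, the claim follows.

\emph{Step 3: the variance.} Write $D_j=\Exp[\,\cdot\mid\F_j]-\Exp[\,\cdot\mid\F_{j-1}]$. We have the orthogonal decomposition
\begin{equation}\label{eq:decomp}
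X-\Exp[X|\Delta]=\big(\Exp[X|\F_1]-\Exp[X|\Delta]\big)+\sum_{j=2}^{J-2}D_jX+\big(X-\Exp[X|\F_{J-2}]\big).
\end{equation}

Let $X_a=\Exp[\Psi\mid\mathcal K_a]e^{-\ii\omega H_0}$ and $j\equiv a$. Except with negligible probability, $X_a$ is a bounded function of $\mathcal U_{j+2}$ and of $\F_{j-1}$-measurable data. Here we use that $H_{j+2}$ is determined by $H_0$ and $\Delta$. By Step~2, $\|D_jX_a\|_2$ is negligible. Hence the terms of~\eqref{eq:decomp} with $j\equiv a$ have total mean square at most $2\|X-X_a\|_2^2+\eps_K$. This is bounded by~\eqref{eq:tensor}.

For the two outer terms, note that $T_3\le5M$ and $T-T_{J-2}\le5M$ except with negligible probability. The sampling times are independent of the run. By Lemma~\ref{lem:trim}, replacing $F[0,\lfloor T\rfloor]$ in $X$ by $F[t_3,\lfloor T\rfloor]$ or by $F[0,t_{J-2}]$ costs at most $g^CK^{-1-\beta}$ in mean square. The first replacement makes $X$ a function of $\Delta$ and $\mathcal U_3$, so the first term becomes negligible by Step~2. The second makes $X$ measurable for $\F_{J-2}$, so the last term vanishes.
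\end{proof}

\subsection{Growing a walk above its minimum}

Given its length, $Z$ has i.i.d.\ Laplace increments, because the sampling gaps are i.i.d.\ exponential. Their scale tends to $\rho/2$ as $K\to\infty$. We now grow such a walk by insertions whose positions are well spread out.

\begin{lemma}\label{lem:tree}
Let $1/2<\tau<(5-\sqrt{13})/2$. There are random vectors $Z^{(n)}\in\R^n$, $n\ge2$, on one probability space, with the following properties.
\begin{enumerate}
\item $Z^{(n)}$ has i.i.d.\ standard Laplace increments, and $\Exp|\min Z^{(n)}|\le C\log n$.
\item $Z^{(n+1)}$ is obtained from $Z^{(n)}$ by replacing one entry, of random index $i_n$, by two entries.
\item For $Y=Z^{(n)}$ and for $Y=Z^{(n+1)}$, we have $\Exp\sum_i\P[i_n=i\mid Y]^2\le Cn^{-\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: trees.} We use the classical coding of a zigzag path by a tree; compare~\cite{NP}. Write each increment as a standard exponential descent to a valley, followed by an independent standard exponential ascent. Split the path recursively at its lowest valley. This gives a plane binary tree whose leaves are the $n$ entries and whose internal nodes are the valleys. Edge lengths are height differences. Put the root at height zero. Then $\min Z^{(n)}$ lies between zero and the largest descent, which gives the bound in the first property.

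Call an edge \emph{outer} if it lies on the path from the root to the first or last leaf, and \emph{inner} otherwise. The zigzag traverses outer edges once and inner edges twice. The change of variables to edge lengths has unit Jacobian. Hence a shape has probability $2^{-\#\{\text{inner edges}\}}$. Given the shape, the lengths are independent exponentials, of rate $1$ on outer edges and rate $2$ on inner edges.

Let $\mathsf a_n$ and $\mathsf s_n$ be the total weights of subtrees with $n$ leaves attached by an inner and by an outer edge, that edge included. Their generating functions satisfy $\mathsf a=(z+\mathsf a^2)/2$ and $\mathsf s=z+\mathsf s\,\mathsf a$. So $\mathsf a=1-\sqrt{1-z}$ and $\mathsf s=z/\sqrt{1-z}$, and
\begin{equation}\label{eq:ratios}
\frac{\mathsf a_{n+1}}{\mathsf a_n}=\frac{2n-1}{2n+2},\qquad
\frac{\mathsf s_{n+1}}{\mathsf s_n}=\frac{2n-1}{2n}.
\end{equation}
At each node, the leaves split as $n=i+j$ with the law $P(i,j)$ below, and the two subtrees are independent given their sizes. In an outer subtree, $i$ refers to the outer child.
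$$
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
 & P(i,j) & p(i,j)\\ \hline
\text{root} & \mathsf s_i\mathsf s_j & \dfrac{2i-1}{2n-2}\\
\text{outer} & \dfrac{\mathsf s_i\mathsf a_j}{\mathsf s_n} & \dfrac{(2i-1)(i+2j-1)}{(n-1)(2n-1)}\\
\text{inner} & \dfrac{\mathsf a_i\mathsf a_j}{2\mathsf a_n} & \dfrac{i(2i-1)(i+3j-1)}{(n-1)n(2n-1)}
\end{array}
$$

\emph{Step 2: growth.} Choose a leaf by moving from the root to the child of size $i$ with probability $p(i,j)$, and to the other child otherwise. The inner row is the rule of~\cite{CS}. In the root and inner rows, $1-p(i,j)=p(j,i)$. In the outer row, $1-p(i,j)=j(2j-1)/((n-1)(2n-1))$.

Substituting~\eqref{eq:ratios} shows that each row satisfies
$$
P(i,j)=P(i-1,j)\,p(i-1,j)+P(i,j-1)\big(1-p(i,j-1)\big)
$$
for $i+j\ge3$, where terms with a zero argument are omitted. By induction on the size, giving the chosen leaf two children produces the correct law of shapes with $n+1$ leaves. Give the two new edges fresh exponential lengths of the appropriate rates. This establishes the first two properties.

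\emph{Step 3: spread.} Let $E_n^{\rm in}$, $E_n^{\rm out}$ and $E_n$ be the expected sums of squared selection probabilities of the leaves, for an inner subtree, an outer subtree and the whole tree. Using symmetry in the first identity,
$$
E_n^{\rm in}=\sum_{i+j=n}2P\,p^2E_i^{\rm in},\qquad
E_n^{\rm out}=\sum_{i+j=n}P\,\big(p^2E_i^{\rm out}+(1-p)^2E_j^{\rm in}\big).
$$
Put $x=i/n$. The weights $2xP$ in the inner case and $P$ in the outer case sum to one. By Stirling's formula, both are asymptotic to, and bounded by, constant multiples of $n^{-3/2}x^{-1/2}(1-x)^{-3/2}$. In the two cases, $p$ tends to $x^2(3-2x)$ and to $x(2-x)$, with $p\le Cx$ and $1-p\le C(1-x)^2$. By dominated convergence, the quantities
\begin{equation}\label{eq:deficit}
\sqrt n\Big(\sum2P\,p^2x^{-\tau}-1\Big)\ \text{(inner)},\qquad
\sqrt n\Big(\sum P\,p^2x^{-\tau}-1\Big)\ \text{(outer)}
\end{equation}
converge to positive multiples of
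$$
\int_0^1\frac{x^{3-\tau}(3-2x)^2-1}{x^{1/2}(1-x)^{3/2}}\,dx,\qquad
\int_0^1\frac{x^{2-\tau}(2-x)^2-1}{x^{1/2}(1-x)^{3/2}}\,dx .
$$
We evaluate these with the Beta integral
$$
\int_0^1\frac{x^{r-1/2}-1}{x^{1/2}(1-x)^{3/2}}\,dx=-\frac{2\sqrt\pi\,\Gamma(r)}{\Gamma(r-1/2)}.
$$
They equal $-2\sqrt\pi\,\Gamma(r)/\Gamma(r+3/2)$ times, respectively,
$$
r^2-2r-\tfrac94\ \text{ at }r=\tfrac72-\tau,\qquad\quad r^2-r-1\ \text{ at }r=\tfrac52-\tau .
$$
Both polynomials are positive when $\tau<(5-\sqrt{13})/2$. So both quantities in~\eqref{eq:deficit} are at most $-c$ for large $n$.

Induction now gives $E_n^{\rm in}\le Cn^{-\tau}$. The terms containing $E^{\rm in}_j$ in the outer recursion then sum to $O(n^{-\tau-1/2})$. The margin $c/\sqrt n$ absorbs them, so $E_n^{\rm out}\le Cn^{-\tau}$ with a larger constant. At the root, $p\le2i/n$ and $1-p\le2j/n$, so $E_n\le Cn^{-\tau}$.

Growth divides the probability of a shape by at most four. By Bayes' rule, the probability of the selected position given the new tree is thus at most four times its probability given the old tree. Taking expectations bounds the expected sum of squares given the new tree by $4E_n$. Conditioning on the leaf heights instead of the tree only decreases these expected sums.
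\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $\tau$ as in Lemma~\ref{lem:tree} with $\tau+\beta>1$. Rescale the vectors $Z^{(n)}$ to the scale of $Z$.

For a sequence $z$, let $G(z)$ and $V(z)$ be the mean and variance of $\Phi$ on a random thinning of $z$. Deleting a set $U$ of entries changes $G(z)$ by the covariance of $\Phi$ with $2^{|U|}1_{\{U\text{ is discarded}\}}$. For disjoint sets these variables are independent. Bessel's inequality, applied separately to even and odd $i$ in the second sum, gives
\begin{equation}\label{eq:bessel}
\begin{split}
\sum_i|G(z\setminus\{i\})-G(z)|^2&\le V(z),\\
\sum_i|G(z\setminus\{i,i+1\})-G(z)|^2&\le6V(z).
\end{split}
\end{equation}

Let $v_n$ be the mean of $|\Psi-\Phi(Z')|^2$ given that $Z$ has length $n$. Given $Z$, the thinning is independent of $\Psi$, and $V$ is translation invariant. Hence $\Exp V(Z^{(n)})\le v_n$.

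Each length $n\le K$ has probability at least $c/K$. For $n\ge n_0=\lceil K^{1/5}\rceil$, the event $J<4$ has negligible conditional probability. So Lemma~\ref{lem:reduce} yields
\begin{equation}\label{eq:vn}
\sum_{n=n_0}^Kv_n\le g^CK^{-\beta}.
\end{equation}

Deleting entry $i_n$ from $Z^{(n)}$ gives the same sequence as deleting entries $i_n,i_n+1$ from $Z^{(n+1)}$. By the Cauchy--Schwarz inequality, \eqref{eq:bessel} and Lemma~\ref{lem:tree},
$$
\Exp|G(Z^{(n+1)})-G(Z^{(n)})|\le Cn^{-\tau/2}\big(\sqrt{v_n}+\sqrt{v_{n+1}}\big).
$$
Summing and using~\eqref{eq:vn}, we obtain, as $K\to\infty$,
\begin{equation}\label{eq:frozen}
\Exp|G(Z^{(K)})-G(Z^{(n_0)})|\le g^CK^{(1-\tau-\beta)/2}\to0 .
\end{equation}

Condition on $Z$ having length $n_0$. Then $\Exp T^2\le Cn_0^2$, and $F[0,0]$ is a constant. Since $\omega n_0^2\to0$, Lemma~\ref{lem:trim} gives $\Psi\to1$ in $L^1$. By~\eqref{eq:vn}, $G(Z)\to1$ in $L^1$ as well. Moreover $\omega\min Z\to0$ in $L^1$. Hence
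\begin{equation}\label{eq:min}
\Exp|G(Z)-e^{\ii\omega\min Z}|\to0
\end{equation}
at length $n_0$. The integrand is translation invariant, so we may evaluate it on $Z^{(n_0)}$ instead.

Both $\omega\min Z^{(n_0)}$ and $\omega\min Z^{(K)}$ tend to zero in $L^1$. Thus~\eqref{eq:frozen} shows that~\eqref{eq:min} also holds at length $K$. The same argument applied to the vectors $-Z^{(n)}$ proves~\eqref{eq:min} at length $K$ with the maximum in place of the minimum. Therefore, at length $K$,
$$
\Exp\big|e^{\ii\omega(\max Z-\min Z)}-1\big|\to0 .
$$
By Donsker's theorem, however, $\omega(\max Z-\min Z)$ converges in distribution to a positive multiple of the range of Brownian motion on $[0,1]$. This limit is not concentrated on $2\pi\mathbb Z$. So~\eqref{eq:hyp} is false. Since every $R(k)$ is finite, the theorem follows for $\beta<1$, and hence for all larger $\beta$.
\end{proof}

\section{Concluding remarks}

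With exact links, the smoothing layer of~\cite{RFTI} converges without a common clock. With Gaussian link noise, however small, the absence of a clock changes the optimal rate from at most order $1/k$ to $1/\log k$ for linear rules. Under the assumptions of Theorem~\ref{thm:general}, it costs a power of $k$ for all local rules.

We have not determined the optimal rate of nonlinear rules. Theorem~\ref{thm:general} holds along a subsequence of times, we do not claim that its exponent is sharp, and our best upper bound is $O(1/\log k)$. Whether some local rule has a polynomial rate on every graph remains open. So does the corresponding question for one-sided packet losses, which also destroy the conservation of the network mean.

\end{document}
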